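\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\obs}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}

\title{Elementary Proofs for Learning Gaussians from Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Bhattacharyya, Daskalakis, Gouleakis and Wang on learning a $d$-dimensional Gaussian when a known rule hides part of every sample. Let $\kappa$ be the condition number of the covariance matrix.
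\begin{enumerate}[leftmargin=*]
\item[(i)] [\textbf{Self-censoring}] Coordinate $i$ of a sample $y$ is seen when $y_i\in S_i$. If each pair of coordinates is seen with constant probability, the Gaussian can be learned efficiently to TV distance $\eps$ from $\tilde O(d^2\kappa^2/\eps^2)$ samples. The original proof calls a general theorem on truncated Gaussians. We use a six-parameter iteration with bounded steps, which we analyze from first principles.
\item[(ii)] [\textbf{Linear thresholding}] Coordinate $i$ is seen when $v_i^\top y\le b_i$, and the covariance is known. The original proof estimates the mean by gradient descent with a Langevin sampler. We show that a closed formula suffices: Heckman's selection correction, applied to each coordinate separately. The analysis is a second-moment calculation, and the original anchoring assumption is not needed.
\end{enumerate}
\end{abstract}

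\section{INTRODUCTION}

When the decision to record a measurement depends on its value, the recorded values misrepresent the population, however many of them we collect. Wages are known only for people who accepted a job, and an instrument reports only what falls within its range. Corrections for such effects are a classical subject in statistics and econometrics \cite{Tal65,Hec79}. In the terminology that grew out of \cite{Rub76}, these data are \emph{missing not at random} (MNAR).

Bhattacharyya, Daskalakis, Gouleakis and Wang \cite{BDGW25} obtained efficient algorithms with finite-sample guarantees for high-dimensional Gaussians under two MNAR mechanisms. Both of their proofs rest on substantial machinery.
\begin{itemize}[leftmargin=*]
\item Under \emph{self-censoring}, each coordinate's own value decides whether it is seen. Their proof restricts to pairs of coordinates and then invokes the main theorem of \cite{DGTZ18} on truncated Gaussians, which does nearly all of the work.
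\item Under \emph{linear thresholding}, each coordinate is seen when the whole sample lies in a halfspace. Their proof runs projected stochastic gradient descent (PSGD) on the $d$-dimensional likelihood. It uses a variance inequality for Gaussians on convex sets, a warm start, the mixing theorem for projected Langevin Monte Carlo \cite{BEL18}, and a convergence theorem for biased gradients.
\end{itemize}
Our purpose is to prove both theorems without these tools. Beyond basic properties of Gaussians, we use only the inequalities of Cauchy--Schwarz, Markov, Chebyshev, Hoeffding and Pinsker.

\subsection{OUR CONTRIBUTIONS}

A \emph{missingness model} is a known map $\obs:\R^d\to2^{[d]}$. From a sample $y$, the learner receives the set $A=\obs(y)$ and the values $y_A$. The covariance matrix has its eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. We write $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|_2$. We take $\eps,\delta\in(0,1/2]$, since larger values can be replaced by $1/2$.

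\subsubsection{DISTRIBUTION LEARNING UNDER SELF-CENSORING}

Here $\obs(y)=\{i:y_i\in S_i\}$, where $S_1,\dots,S_d\subseteq\R$ are arbitrary measurable sets given by membership oracles.

\begin{assumption}\label{as:pairs}
For all $i,j\in[d]$, we have $\Pr[y_i\in S_i,\ y_j\in S_j]\ge\alpha>0$.
\end{assumption}

\begin{restatable}{theorem}{selfmain}\label{th:self}
Let samples from $\gauss(\mu^*,\Sigma^*)$ be self-censored, and let Assumption~\ref{as:pairs} hold. There is an algorithm that takes
\[
N=\poly(1/\alpha)\cdot\frac{d^2\kappa^2}{\eps^2}\log\frac d\delta
\]
samples, runs in time $O(d^2N)$, and with probability at least $1-\delta$ returns $\hat\mu$ and $\hat\Sigma\succ0$ such that
\[
\|\hat\mu-\mu^*\|_{\Sigma^*}\le\eps,\qquad
\|I-\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}\|_F\le\eps,\qquad
\tv\big(\gauss(\mu^*,\Sigma^*),\gauss(\hat\mu,\hat\Sigma)\big)\le\eps.
\]
\end{restatable}

This implies Theorem~1.2 of \cite{BDGW25}, which assumes that $\alpha$ is constant and gives the bound $\tilde O(d^2\kappa^2/(\alpha\eps^2))$. The constants hidden in that theorem necessarily depend on $\alpha$: Lemma~\ref{lm:lower} shows that $\Omega(1/(\alpha^3\eps^2))$ samples can be required.

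\subsubsection{MEAN ESTIMATION UNDER LINEAR THRESHOLDING}

Here $\obs(y)=\{i:v_i^\top y\le b_i\}$ for given $v_i\in\R^d$ and $b_i\in\R$.

\begin{assumption}\label{as:single}
For all $i\in[d]$, we have $\Pr[i\in\obs(y)]\ge\alpha>0$.
\end{assumption}

\begin{restatable}{theorem}{linmain}\label{th:lin}
Let samples from $\gauss(\mu^*,\Sigma)$, with $\Sigma$ known, be censored by linear thresholding, and let Assumption~\ref{as:single} hold. There is an algorithm that takes
\[
N=O\Big(\frac{d\kappa}{\alpha^2\eps^2}\log\frac d\delta\Big)
\]
samples, runs in time $O(d^3+dN)$, and with probability at least $1-\delta$ returns $\hat\mu$ with $\|\hat\mu-\mu^*\|_\Sigma\le\eps$.
\end{restatable}

Theorem~1.5 of \cite{BDGW25} reaches this conclusion with $\poly(d,1/\alpha,1/\beta,1/\gamma,\kappa,1/\eps,\log(1/\delta))$ samples and time, under two hypotheses. The first is that every set of at most $\beta d$ coordinates is seen with probability at least $\alpha$, where $\beta d$ is a positive integer. The second is that some always-seen \emph{anchoring} coordinates exist, given whose values every possible missingness pattern has probability at least $\gamma$. Assumption~\ref{as:single} is the first hypothesis for singletons. So Theorem~\ref{th:lin} implies their theorem and removes both $\beta$ and $\gamma$ from it.

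\subsection{OUR TECHNIQUES}

Censored data, unlike truncated data, tell us how often a value is missing. Both proofs make use of this frequency.

\paragraph{Self-censoring}
We keep the reduction of \cite{BDGW25} to a pair of coordinates with density $f$, seen on $T=S_i\times S_j$. If a missing pair is counted as zero, sample averages estimate integrals of $f$ over $T$, with no normalizing factor. We can therefore fit $f$ by the exponential of an arbitrary quadratic on a bounded part of $T$. The fitted function need not be a density, or even integrable on the plane, and we never sample from it.

This removes three components of \cite{DGTZ18}: rejection sampling, the lower bound on the mass of $T$ under every iterate, and projection under semidefinite constraints. Two further components become elementary in the plane. Three sample points give a good enough coordinate system, so we need no analysis of empirical truncated moments. Three points on a line control a quadratic, so we do not need the Carbery--Wright inequality \cite{CW01}.

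\paragraph{Linear thresholding}
Although the visibility of $y_i$ may depend on all of $y$, it does so only through the scalar Gaussian $v_i^\top y$. The bias of the visible values of $y_i$ is consequently an explicit function of the probability that $y_i$ is seen. We substitute the observed frequency and subtract the bias. The joint missingness pattern never enters, which is why no anchor is needed.

\subsection{RELATED WORK}

\paragraph{Learning from truncated or censored samples}
The models, the theorems being reproved and the reduction to pairs are due to \cite{BDGW25}. Running PSGD in the natural parameters, and deriving its progress from anti-concentration of quadratics, are ideas of \cite{DGTZ18} that we retain. For the harder problem of truncation in high dimension, polynomial dependence on $1/\alpha$ was obtained in \cite{KKT25}, and unknown truncation sets are treated in \cite{KTZ19,LMZ24}.

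\paragraph{Selection corrections and coarse data}
Lemma~\ref{lm:bias} is the classical inverse Mills ratio formula \cite{Tal65,Hec79}, and Algorithm~\ref{alg:lin} is Heckman's two-step method with no covariates and known covariance. Our contribution there is to observe that it settles the problem of \cite{BDGW25}, and to give the finite-sample analysis. Liu, Sridharan, Steurer and Wiedmer \cite{LSSW26} use the same formula to avoid PSGD under truncation by one unknown halfspace. They do not see the frequency of missing samples, and recover the threshold from third moments. An observation under linear thresholding is also a convex \emph{coarse} sample in the sense of \cite{FKKT21}. The general algorithm for such samples \cite{KMZZZ26} uses stochastic gradients, a sampler for Gaussians restricted to convex sets, and an information-preservation hypothesis.

\paragraph{Other ingredients}
Treating the normalizing constant as a free parameter is familiar from noise-contrastive estimation \cite{GH12} and the Poisson transform \cite{BC15}. The objective \eqref{eq:loss} below is a Poisson likelihood. Describing a Gaussian relative to a few of its own samples is the idea behind the compression schemes of \cite{ABHLMP20}. Lemma~\ref{lm:quad} is a crude inequality of Remez type, and the $1/t$ recursion for stochastic approximation is standard \cite{NJLS09}.

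\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\sigma_i$ for the standard deviation of $y_i$. The notation $a\lesssim b$ means $a\le(2/\alpha)^Cb$ for an absolute constant $C$. Running times count real arithmetic operations, random draws, oracle calls, and evaluations of $\exp$, square roots and $\Phi^{-1}$.

By two standard facts, it is enough to estimate each entry of the parameters with constant success probability. Their proofs are in Appendix~\ref{app:prelim}.

\begin{restatable}{fact}{factmedian}\label{f:median}
If a real estimator is within $r$ of its target with probability at least $3/4$, then the median of $K$ independent copies is within $r$ with probability at least $1-e^{-K/8}$.
\end{restatable}

\begin{restatable}{fact}{factentries}\label{f:entries}
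Suppose $|\hat\mu_i-\mu_i|\le\eta\sigma_i$ for all $i$, where $\sigma_i^2=\Sigma_{ii}$. Then $\|\hat\mu-\mu\|_\Sigma\le\eta\sqrt{d\kappa}$. Suppose also that $\hat\Sigma$ is symmetric, that $|\hat\Sigma_{ij}-\Sigma_{ij}|\le\eta\sigma_i\sigma_j$ for all $i,j$, and that $\eps:=\eta d\kappa\le1/2$. Then $\hat\Sigma\succ0$, and both $\|I-\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\|_F$ and $\tv(\gauss(\mu,\Sigma),\gauss(\hat\mu,\hat\Sigma))$ are at most $\eps$.
\end{restatable}

\section{DISTRIBUTION LEARNING UNDER SELF-CENSORING}\label{sec:self}

Theorem~\ref{th:self} follows by applying the next result to every pair of coordinates. All proofs for this section are in Appendix~\ref{app:self}.

\begin{restatable}{theorem}{pairthm}\label{th:pair}
Let $T\subseteq\R^2$, given by a membership oracle, have mass at least $\alpha$ under $\gauss(\mu,\Sigma)$, where $\Sigma\succ0$. Suppose each draw is shown if it lies in $T$ and is reported missing otherwise. For $\eta\in(0,1]$, Algorithm~\ref{alg:pair} uses $\lesssim\eta^{-2}$ draws and time, and with probability at least $3/4$ its output satisfies
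\[
\|\hat\mu-\mu\|_\Sigma\le\eta\qquad\text{and}\qquad\|I-\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\|\le\eta.
\]
\end{restatable}

\paragraph{Initialization}
Both errors are invariant under invertible affine changes of coordinates. We use the coordinates in which the first three points shown are $(0,0)$, $(1,0)$ and $(0,1)$, and from now on $\mu$, $\Sigma$ and $T$ refer to these coordinates. Write the Gaussian density as
\[
f(x)=e^{\theta^*\cdot F(x)},\qquad F(x)=(1,\,x_1,\,x_2,\,x_1^2,\,x_1x_2,\,x_2^2).
\]

\begin{restatable}{lemma}{initlem}\label{lm:init}
There is a number $B$ depending only on $\alpha$, with $1\le B\lesssim1$, such that with probability at least $0.95$,
\[
\|\mu\|,\ \|\Sigma\|,\ \|\Sigma^{-1}\|,\ \|\theta^*\|\le B,\qquad \sup f\le B/2,\qquad \int_{\|x\|\le B}f\ge1-\alpha/2.
\]
\end{restatable}

\paragraph{The iteration}
Let $Q=\{x\in\R^2:\|x\|\le B\}$ and $D=T\cap Q$. For a fresh draw $y$ and an independent uniform point $z\in Q$, put
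\begin{equation}\label{eq:step}
g(\theta)=\pi B^2\,\indic_D(z)\min\{e^{\theta\cdot F(z)},B\}\,F(z)-\indic_D(y)F(y).
\end{equation}
The last term is zero when $y$ is missing, so $g(\theta)$ can always be computed. Without the cap at $B$, it would be an unbiased gradient of the convex function
\begin{equation}\label{eq:loss}
\theta\longmapsto\int_D\big(e^{\theta\cdot F}-f\,\theta\cdot F\big),
\end{equation}
which is minimized at $\theta^*$. With the cap, we always have $\|g(\theta)\|\le10B^5$, because $\|F\|\le2B^2$ on $Q$.

\begin{algorithm}[ht]
\KwIn{Censored draws, an oracle for $T$, and parameters $B,\lambda,n$}
Draw until three points are shown, and change coordinates so that they become $(0,0),(1,0),(0,1)$\;
$\theta_1\gets0$\;
\For{$t\gets1$ \KwTo $n$}{
$\theta_{t+1}\gets$ the projection of $\theta_t-g(\theta_t)/(\lambda t)$ onto the ball $\{\theta\in\R^6:\|\theta\|\le B\}$\;
}
Write $\theta_{n+1}\cdot F(x)=-\frac12x^\top Px+r^\top x+c$ with $P$ symmetric\;
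\Return{$(\hat\mu,\hat\Sigma)=(P^{-1}r,P^{-1})$, expressed in the original coordinates}\;
\caption{[\texttt{FitPair}] It returns $(0,I)$ if line 1 needs more than $60/\alpha$ draws, if the three points are collinear, or if $P$ is singular.}\label{alg:pair}
\end{algorithm}

\paragraph{Analysis}
A quadratic with large coefficients cannot be small on a set of substantial area. As a result, the expected step moves towards $\theta^*$ whatever the shape of $T$.

\begin{restatable}{lemma}{quadlem}\label{lm:quad}
Let $w\in\R^6$ and $m\in(0,1]$. If $\{x\in Q:|w\cdot F(x)|\le1\}$ has area at least $m$, then $\|w\|=O(B^4/m^2)$.
\end{restatable}

\begin{restatable}{lemma}{driftlem}\label{lm:drift}
There is $\lambda\in(0,1]$ depending only on $\alpha$, with $1/\lambda\lesssim1$, such that whenever the bounds of Lemma~\ref{lm:init} hold and $\|\theta\|\le B$,
\[
(\theta-\theta^*)\cdot\E g(\theta)\ge\lambda\|\theta-\theta^*\|^2.
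\]
\end{restatable}

\paragraph{Dependence on $\alpha$}
The last lemma is not used in the upper bounds. It shows that no algorithm has sample complexity linear in $1/\alpha$ as $\alpha\to0$.

\begin{restatable}{lemma}{lowerlem}\label{lm:lower}
Let $d=2$, $\Sigma^*=I$ and $\alpha\le1/10$. An algorithm that finds $\mu^*$ to within $\eps$ with probability at least $2/3$ whenever Assumption~\ref{as:pairs} holds needs $\Omega(1/(\alpha^3\eps^2))$ samples.
\end{restatable}

\section{MEAN ESTIMATION UNDER LINEAR THRESHOLDING}\label{sec:lin}

\subsection{THE BIAS OF ONE COORDINATE}

Define
\[
U(p)=\phi(\Phi^{-1}(p)),\qquad c_i=\frac{(\Sigma v_i)_i}{\sqrt{v_i^\top\Sigma v_i}},
\]
with $U(0)=U(1)=0$, and with $c_i=0$ if $v_i=0$. Neither quantity involves $\mu^*$.

\begin{restatable}{lemma}{biaslem}\label{lm:bias}
Let $J$ be the indicator that coordinate $i$ is seen, and let $p=\E J>0$. Then $|c_i|\le\sigma_i$ and
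\[
\E[(y_i-\mu_i^*)J]=-c_iU(p).
\]
\end{restatable}

\subsection{ALGORITHM}

The lemma says that $\mu_i^*=\E[y_i\mid J=1]+c_iU(p)/p$. Algorithm~\ref{alg:lin} is the empirical form of this identity. The estimator of Theorem~\ref{th:lin} is the coordinatewise median of independent runs.

\begin{algorithm}[ht]
\KwIn{$n$ censored samples and the numbers $c_1,\dots,c_d$}
\For{$i\gets1$ \KwTo $d$}{
$\hat p\gets$ the fraction of samples in which coordinate $i$ is seen\;
$\tilde\mu_i\gets(\text{average of the seen values of coordinate }i)+c_iU(\hat p)/\hat p$, or $0$ if $\hat p=0$\;
}
\Return{$\tilde\mu$}\;
\caption{[\texttt{CorrectedMean}] Mean estimation from one batch.}\label{alg:lin}
\end{algorithm}

\subsection{ANALYSIS OF \texttt{CorrectedMean}}

The only point that needs care is the replacement of $p$ by $\hat p$, since $U$ has unbounded slope near $0$ and $1$. Concavity gives a bound that is uniform in $p$.

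\begin{restatable}{lemma}{pluglem}\label{lm:plug}
If $\hat p$ is the average of $n$ independent Bernoulli$(p)$ variables, then $\E\big[(U(\hat p)-U(p))^2\big]\le1/n$.
\end{restatable}

Together the two lemmas show that $\hat p\,(\tilde\mu_i-\mu_i^*)$ has second moment at most $4\sigma_i^2/n$, and Theorem~\ref{th:lin} follows. Appendix~\ref{app:lin} contains the three proofs.

\section{DISCUSSION AND FUTURE WORK}

In both models, each parameter can be recovered from a two-dimensional Gaussian: $(y_i,y_j)$ in the first and $(y_i,v_i^\top y)$ in the second. We have not optimized the dependence on $\alpha$. The exponent that our proof gives in Theorem~\ref{th:self} is large, and we do not know whether the exponent $3$ of Lemma~\ref{lm:lower} can be attained. Under linear thresholding, the estimator uses $\Sigma$ and the halfspaces only through $c_1,\dots,c_d$, so the thresholds $b_i$ need not be known. Learning an unknown covariance in that model, a question raised in \cite{BDGW25}, is not addressed here.

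\appendix

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:prelim}}\label{app:prelim}

\factmedian*
\begin{proof}
If the median is off by more than $r$, so are at least half of the copies. By Hoeffding's inequality this has probability at most $e^{-2K(1/4)^2}$.
\end{proof}

\factentries*
\begin{proof}
Summing squares gives $\|\hat\mu-\mu\|^2\le\eta^2d\lambda_{\max}$ and $\|\hat\Sigma-\Sigma\|_F\le\eta d\lambda_{\max}$. Dividing by $\lambda_{\min}$ gives the two norm bounds. So $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ has eigenvalues $1+x_k$ with $\sum_kx_k^2\le\eps^2\le1/4$, and $\hat\Sigma\succ0$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the KL divergence of $\gauss(\hat\mu,\hat\Sigma)$ from $\gauss(\mu,\Sigma)$ is
\[
\tfrac12\|\hat\mu-\mu\|_\Sigma^2+\tfrac12\sum_k\big(x_k-\log(1+x_k)\big)\le\eps^2.
\]
Pinsker's inequality gives the TV bound.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:self}}\label{app:self}

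\initlem*
\begin{proof}
The parameters in the new coordinates do not depend on the affine coordinates we started from, so suppose that the Gaussian was originally $\gauss(0,I)$. The first three points shown in an unlimited sequence of draws, $u_0,u_1,u_2$, are independent. Each has density at most $1/\alpha$ times the standard one.

Let $R=100/\alpha$. By Markov's inequality, $\Pr[\|u_k\|>R/3]\le18/(\alpha R^2)<0.01$. A strip of half-width $1/R$ has standard Gaussian mass at most $1/R$, so it contains $u_k$ with probability at most $0.01$. Hence, with probability at least $0.95$, all three points have norm at most $R/3$, the point $u_1$ is at distance at least $1/R$ from $u_0$, and $u_2$ is at distance at least $1/R$ from the line through $u_0$ and $u_1$. The $2\times2$ matrix $M$ with columns $u_1-u_0$ and $u_2-u_0$ then satisfies
\[
\|M\|\le R,\qquad|\det M|\ge R^{-2},\qquad\|M^{-1}\|=\|M\|/|\det M|\le R^3.
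\]
The change of coordinates is $x\mapsto M^{-1}(x-u_0)$. It gives $\mu=-M^{-1}u_0$ and $\Sigma=(M^\top M)^{-1}$, so $\|\mu\|,\|\Sigma\|,\|\Sigma^{-1}\|\le R^6$. The formula for the Gaussian density now shows that $\|\theta^*\|$, $\sup f$ and $\int\|x\|^2f$ are all $\lesssim1$. Take $B$ to be a large enough power of $2/\alpha$. The last claim follows from Markov's inequality.
\end{proof}

\quadlem*
\begin{proof}
A rotation of the plane preserves $Q$ and changes $\|w\|$ by at most a constant factor. We may therefore assume that
\[
w\cdot F(x)=a_1x_1^2+b_1x_1+a_2x_2^2+b_2x_2+c.
\]
By Fubini's theorem, some horizontal line meets the given set in a compact set of length at least $m/(2B)$. Put $h=m/(5B)$. In that intersection, take the two extreme points and a third point at distance at least $h$ from both. Call their abscissae $s_1<s_2<s_3$. The difference quotients of $w\cdot F$ between consecutive points give
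\[
|a_1(s_1+s_2)+b_1|\le2/h,\qquad|a_1(s_2+s_3)+b_1|\le2/h.
\]
Subtracting yields $|a_1|\le2/h^2$, and then $|b_1|\le6B/h^2$. A vertical line gives the same bounds for $a_2$ and $b_2$. Evaluating at any point of the set gives $|c|=O(B^2/h^2)$.
\end{proof}

\driftlem*
\begin{proof}
Let $q=(\theta-\theta^*)\cdot F$ and $\rho=\|\theta-\theta^*\|\le2B$. We may assume $\rho>0$. Since $e^{\theta\cdot F}=fe^q$, definition \eqref{eq:step} gives
\begin{equation}\label{eq:drift}
(\theta-\theta^*)\cdot\E g(\theta)=\int_Df\,\big(\min\{e^q,B/f\}-1\big)\,q\ \ge\ \frac12\int_Df\min\{q^2,1\}.
\end{equation}
Indeed, $B/f\ge2$, so the factor $\min\{e^q,B/f\}-1$ has the sign of $q$ and has absolute value at least $\frac12\min\{|q|,1\}$.

Let $m=\alpha/(2B)$, and fix $L\lesssim1$ larger than both $2B$ and the bound in Lemma~\ref{lm:quad}. The vector $w=L(\theta-\theta^*)/\rho$ has norm $L$. By that lemma, $\{x\in Q:|q(x)|\le\rho/L\}$ has area less than $m$, and hence $f$-mass at most $mB/2=\alpha/4$. But $D$ has $f$-mass at least $\alpha/2$, so $|q|>\rho/L$ on a part of $D$ of mass at least $\alpha/4$. As $\rho/L\le1$, the right side of \eqref{eq:drift} is at least $\alpha\rho^2/(8L^2)$. Take $\lambda=\alpha/(8L^2)$.
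\end{proof}

\pairthm*
\begin{proof}
The wait for three points has mean at most $3/\alpha$, so it exceeds $60/\alpha$ with probability at most $0.05$. Thus, with probability at least $0.9$, line 1 succeeds and the bounds of Lemma~\ref{lm:init} hold. Fix such an outcome. The later draws are independent of it.

Let $\Delta_t=\E\|\theta_t-\theta^*\|^2$ and $V=(10B^5/\lambda)^2$. Projection onto a ball containing $\theta^*$ does not increase the distance to $\theta^*$. Expanding the square and using Lemma~\ref{lm:drift} and $\|g\|\le10B^5$, we get
\[
\Delta_{t+1}\le(1-2/t)\Delta_t+V/t^2.
\]
The case $t=2$ gives $\Delta_3\le V/4$. Since $(t-1)/t^2\le1/(t+1)$, induction gives $\Delta_t\le V/t$ for all $t\ge3$. Choose $n=\lceil10V(6B^3/\eta)^2\rceil\lesssim\eta^{-2}$. By Markov's inequality, with probability at least $0.9$,
\[
\rho:=\|\theta_{n+1}-\theta^*\|\le\eta/(6B^3).
\]

Comparing coefficients gives $\|P-\Sigma^{-1}\|\le2\rho$ and $\|r-\Sigma^{-1}\mu\|\le\rho$. As $\Sigma^{-1}\succeq I/B$, it follows that $P\succeq I/(2B)$. Therefore
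\[
\|P^{-1}-\Sigma\|=\|P^{-1}(\Sigma^{-1}-P)\Sigma\|\le4B^2\rho,\qquad
\|P^{-1}r-\mu\|\le2B\|r-P\mu\|\le6B^2\rho.
\]
Since $\|\Sigma^{-1}\|\le B$, both errors in the statement are at most $6B^3\rho\le\eta$. The total failure probability is at most $0.2$.
\end{proof}

\selfmain*
\begin{proof}
Set $\eta=\eps/(d\kappa)$. On one batch of samples, run Algorithm~\ref{alg:pair} for every pair $i<j$ with $T=S_i\times S_j$, treating $(y_i,y_j)$ as missing unless both entries are seen. (If $d=1$, pair the coordinate with an independent standard normal that is always seen.) Read the estimate of $\Sigma^*_{ij}=\Sigma^*_{ji}$ from the pair $\{i,j\}$. Read those of $\mu_i^*$ and $\Sigma^*_{ii}$ from one fixed pair containing $i$.

By Theorem~\ref{th:pair} and Cauchy--Schwarz, each estimate has the accuracy required by Fact~\ref{f:entries} with probability at least $3/4$. Take entrywise medians over $\lceil8\log(2d^2/\delta)\rceil$ independent batches. By Fact~\ref{f:median} and a union bound over at most $2d^2$ entries, all of them have that accuracy with probability at least $1-\delta$. Fact~\ref{f:entries} gives the three conclusions. Each batch has $\lesssim\eta^{-2}$ samples, and each sample costs $O(1)$ operations per pair.
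\end{proof}

\lowerlem*
\begin{proof}
Take $S_1=[-10\alpha,10\alpha]$, $S_2=\R$ and $\mu^*=(\pm2\eps,0)$. By symmetry, $S_1$ has the same mass under both signs. This mass is $O(\alpha)$ and is at least $20\alpha\phi(2)>\alpha$. The likelihood ratio of one observation is $1$ if $y_1$ is missing, and is $e^{4\eps y_1}=1+O(\alpha\eps)$ otherwise. So the $\chi^2$ divergence, and hence the KL divergence, is $O(\alpha^3\eps^2)$ per observation. The algorithm determines the sign with probability at least $2/3$, which by Pinsker's inequality requires total divergence $\Omega(1)$.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION~\ref{sec:lin}}\label{app:lin}

\biaslem*
\begin{proof}
If $v_i=0$, then $J=1$ always and both sides vanish. Otherwise
\[
Z=\frac{v_i^\top(y-\mu^*)}{\sqrt{v_i^\top\Sigma v_i}}
\]
is standard normal, and $J=\indic[Z\le\tau]$ for some $\tau$, necessarily $\tau=\Phi^{-1}(p)$. We have $c_i=\Cov(y_i,Z)$, so $|c_i|\le\sigma_i$. The centered variable $y_i-\mu_i^*-c_iZ$ is jointly Gaussian with $Z$ and uncorrelated with it, hence independent of $J$. Thus
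\[
\E[(y_i-\mu_i^*)J]=c_i\E[ZJ]=c_i\int_{-\infty}^\tau z\phi(z)\,dz=-c_i\phi(\tau)=-c_iU(p).\qedhere
\]
\end{proof}

\pluglem*
\begin{proof}
We may assume $0<p<1$. Since $U'=-\Phi^{-1}$ is decreasing, $U$ is concave on $[0,1]$. The slope of any chord from $p$ therefore lies between the slopes of the chords to $1$ and to $0$, which are $-U(p)/(1-p)$ and $U(p)/p$. Hence
\[
\E\big[(U(\hat p)-U(p))^2\big]\le\Big(\frac{U(p)}{p(1-p)}\Big)^2\,\E\big[(\hat p-p)^2\big]=\frac{U(p)^2}{np(1-p)}.
\]
Finally, $U(p)=-\Cov(Z,\indic[Z\le\Phi^{-1}(p)])$ for a standard normal $Z$. So $U(p)^2\le p(1-p)$ by Cauchy--Schwarz.
\end{proof}

\linmain*
\begin{proof}
Set $\eta=\eps/\sqrt{d\kappa}$, and run Algorithm~\ref{alg:lin} on $n=\lceil100/(\alpha\eta)^2\rceil$ samples. Fix $i$, let $J$ and $p\ge\alpha$ be as in Lemma~\ref{lm:bias}, and let $\xi$ be the average of $(y_i-\mu_i^*)J$ over the $n$ samples. By the definition of $\tilde\mu_i$ and Lemma~\ref{lm:bias},
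\[
W:=\hat p\,(\tilde\mu_i-\mu_i^*)=\xi+c_iU(\hat p)=(\xi-\E\xi)+c_i\big(U(\hat p)-U(p)\big).
\]
This also holds when $\hat p=0$, since then $\xi=U(\hat p)=0$. Each of the two terms on the right has second moment at most $\sigma_i^2/n$: the first by independence of the samples, the second by Lemma~\ref{lm:plug} and $|c_i|\le\sigma_i$. So $\E W^2\le4\sigma_i^2/n$. The inequalities of Markov and Chebyshev give
\[
\Pr\Big[|W|>\frac{5\sigma_i}{\sqrt n}\Big]\le\frac4{25},\qquad
\Pr\Big[\hat p<\frac p2\Big]\le\frac4{np}\le\frac1{25}.
\]
Hence $|\tilde\mu_i-\mu_i^*|\le10\sigma_i/(\alpha\sqrt n)\le\eta\sigma_i$ with probability at least $4/5$.

Let $\hat\mu$ be the coordinatewise median of $\lceil8\log(d/\delta)\rceil$ independent runs. By Fact~\ref{f:median} and a union bound, $|\hat\mu_i-\mu_i^*|\le\eta\sigma_i$ for all $i$ with probability at least $1-\delta$. Fact~\ref{f:entries} then gives $\|\hat\mu-\mu^*\|_\Sigma\le\eps$. Computing $c_1,\dots,c_d$ takes time $O(d^3)$, and the rest takes time $O(dN)$.
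\end{proof}

\end{document}
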